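# How Many Delay Modes Does a Supervisor Need? Unstable Plants with Separately Delayed Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supervisory control over a network, the delay range $[0,H)$ is cut into $M$ modes and the controller is told which mode is active. We determine, up to a factor polynomial in $H$, the least $M$ for which some thresholds and some causal controller achieve a decay rate $\alpha$. The plant is linear, controllable, exactly known and noise free, with spectral abscissa $a>0$. Each state component is measured with its own delay, which varies arbitrarily inside the active mode. Transients are not constrained. With $\Lambda=e^{(a+\alpha)H}$, the answer is $\Lambda^{1/2}$ under a fixed average dwell-time and $\Lambda$ under arbitrary switching. In mean square, under the worst Markov chain on the modes with known generator, it is $\Lambda^{2/3}$. We also find the dependence on the dwell-time and on the largest transition rate.

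## 1. Introduction

A controller that receives its measurements over a network usually knows their age only roughly. Demirel, Briat and Johansson [1] model this by dividing the delay range into intervals, called modes, and letting a supervisor select a controller for the active mode. They give LMI design conditions for average dwell-time switching [2] and for Markovian switching; see also [3]. In that work the modes are given. We ask how many are needed, and whether the answer depends on how the network moves between them.

Limits on the tolerable delay uncertainty are known for time-invariant controllers [4, 5], while periodic controllers can tolerate arbitrarily large constant delays [6]. Recent designs for time-varying delays include [7] and, for an integrator, [8]. The closest work concerns inaccurate time stamps. Wakaiki, Okano and Hespanha [9] find the exact range of constant clock offsets that a time-invariant controller tolerates for a first-order plant. Clock offsets are treated by data-rate methods in [10]. The role of delay in data-rate bounds is studied in [11], and that of dwell-time in [12]. To our knowledge, the delay resolution needed by an arbitrary causal controller has not been determined as a function of the switching law.

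In this paper we determine it for controllable, unstable, noise-free plants whose state components are delayed separately within a common mode. Up to factors polynomial in $H$, the least numbers of modes are

$$M_{\rm det}\approx\min\Big\{\Lambda,\ \sqrt{\Lambda/\min(\tau_a,1)}\Big\},\qquad M_{\rm Mar}\approx\min\Big\{\Lambda^{2/3},\ \Lambda^{1/2}(1+\eta)^{1/4}\Big\}. \tag{1}$$

The first holds under average dwell-time $\tau_a$. The second holds in mean square for the worst known generator with exit rates at most $\eta$. Both are uniform in $\tau_a$ and $\eta$. The lower bounds allow arbitrary thresholds and nonlinear controllers with memory. Equally spaced thresholds attain them.

Our controller combines set-membership estimation [13] and zooming [14] with a probing signal. The lower bounds track indistinguishable initial states, as data-rate arguments do [15]. The exponent $2/3$ arises because an $M$-state chain keeps time only to relative accuracy $M^{-1/2}$. Aldous and Shepp [16] proved this for the variance of hitting times. Norris, Peres and Zhai [17] proved a pointwise version for reversible chains. We need, and prove, a local version without reversibility. It borrows from [17] the use of loop erasure and of splitting at an intermediate time.

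Section 2 treats deterministic switching, giving the model, the lower bound and the controller in turn. Section 3 does the same for Markovian switching. Section 4 gives examples, and Section 5 concludes.

*Notation:* $|\cdot|$ is the maximum norm of a vector, the length of an interval or the size of a finite set. Constants $C,C',C_0,C_1$ depend only on $A,B,\alpha$ and the chatter bound $N_0$; the value of $C$ may change between lines. We write $X\lesssim Y$ if $X\le H^CY$, and $X\approx Y$ if also $Y\lesssim X$. Constants $\gamma$ may also depend on $H$ and the controller. The oscillation $\operatorname{osc}_Jf$ is $\sup_Jf-\inf_Jf$. *Period* $k$ is the interval $[k-1,k)$.

## 2. Deterministic Switching

### 2.1. System Model

Consider the plant

$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n, \tag{2}$$

with $(A,B)$ controllable and $a=\max\operatorname{Re}\operatorname{spec}A>0$. Fix $\alpha>0$ and an integer $H\ge2$, and put $\lambda=a+\alpha$ and $\Lambda=e^{\lambda H}$. On $[-H,0]$ the state equals a $C^1$ function $\varphi$, with $C^1$ norm $\|\varphi\|$.

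The designer chooses thresholds $0=h_1<\dots<h_{M+1}=H$. The mode $\sigma(t)\in\{1,\dots,M\}$ is right-continuous and piecewise constant. The measurements are

$$y_l(t)=x_l\big(t-\tau_l(t)\big),\qquad \tau_l(t)\in[h_{\sigma(t)},h_{\sigma(t)+1}),\qquad l=1,\dots,n, \tag{3}$$

with unknown measurable delays $\tau_l$. A *controller* is a causal measurable map from $(y,\sigma)$ to a locally integrable input $u$, such that the closed loop is well posed.

**Definition 2.1** (cf. [2]). Fix $N_0\ge1$. The class $\mathcal S[\tau_a]$ consists of the signals with at most $N_0+T/\tau_a$ jumps in each open interval of length $T$. The class $\mathcal S[0]$ contains all signals.

**Definition 2.2.** $M_{\rm det}$ is the least $M$ for which there are thresholds, a controller and a constant $\gamma$ such that $|x(t)|\le\gamma e^{-\alpha t}\|\varphi\|$ for all $\varphi$, all $\sigma\in\mathcal S[\tau_a]$ and all delays (3).

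**Remark 1.** For $n=1$, (3) is the delay model of [1], with the network between sensor and controller. For $n\ge2$, [1] uses one delay for all components. Our upper bounds cover that case. Our lower bounds use the separate delays and are not claimed for it.

### 2.2. Lower Bound Using Indistinguishable Trajectories

Only delays in $[H-1,H)$ will be used, so let $I_i=[h_i,h_{i+1})\cap[H-1,H)$. In preparation for Section 3, we allow $\sigma$ to be random. Delays are *non-anticipating* if, for fixed $\varphi$, their values at time $t$ depend only on $\sigma|_{[0,t]}$.

Fix $\delta\in(0,\frac12]$ and call the intervals $[c\delta,(c+1)\delta]$, $c\in\mathbb Z$, *cells*. Suppose that $\sigma$ visits only modes with $|I_i|\ge2\delta$. Let $J(t)$ be the leftmost cell contained in $t-I_{\sigma(t)}$. Let $Z_j$ be the number of distinct cells $J(t)$ in period $j$.

**Proposition 2.3.** *Suppose that $\mathbb E[Z_j\mid\sigma|_{[0,j-1)}]\le N$ for all $j\ge1$. If a controller achieves $\mathbb E|x(t)|^2\le\gamma e^{-2\alpha t}\|\varphi\|^2$ for all $\varphi$ and all non-anticipating delays, then $\Lambda\le CN/\delta$.*

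**Proof.** Let $Av=\mu v$ with $v\ne0$ and $\operatorname{Re}\mu=a$. Draw $\zeta$ uniformly from $[0,1)^2\subset\mathbb C$, independently of $\sigma$, and take $\varphi(s)=\operatorname{Re}(\zeta e^{\mu s}v)$. Then

$$x(s)=\operatorname{Re}(\zeta e^{\mu s}v)+z(s),$$

where the forced response $z$ vanishes for $s\le0$. Put $\kappa=(1-e^{-a\delta})/2$.

Fix a cell $J=[s,s+\delta]$ and the function $z$ on $J$. Consider the affine functions

$$\Delta_l(\zeta)=x_l(s+\delta)-x_l(s),\qquad Y_l(\zeta)=\tfrac12\big(x_l(s+\delta)+x_l(s)\big).$$

With $g=|v_l|e^{a(s+\delta)}$, the gradient of $\Delta_l$ has length at least $2\kappa g$, and that of $Y_l$ at most $g$. Call a square $Q$ *safe* for $J$ if

$$\operatorname{side}Q\le\kappa\operatorname{dist}(Q,\{\Delta_l=0\})\quad\text{whenever }v_l\neq0 .$$

If $Q$ is safe and has centre $\zeta_Q$, then $|Y_l(\zeta)-Y_l(\zeta_Q)|\le|\Delta_l(\zeta)|/2$ for all $\zeta\in Q$ and all $l$. By the intermediate value theorem, $x_l$ takes the value $Y_l(\zeta_Q)$ on $J$, whichever $\zeta\in Q$ was drawn.

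Let $Q(t)$ be the largest half-open dyadic subsquare of $[0,1)^2$ that contains $\zeta$ and is safe for all $J(t')$, $t'\le t$. Let $t-\tau_l(t)$ be the first point of $J(t)$ at which $x_l=Y_l(\zeta_{Q(t)})$. Since $J(t)$ ends by time $t-1$, this defines the closed loop step by step, almost surely. The delays satisfy (3) and are non-anticipating.

By induction over the jumps of $J(\cdot)$, all points of $Q(t)$ generate the same squares, outputs and inputs up to time $t$. Put $Q_j=Q(j-)$, with $Q_j=[0,1)^2$ for $j\le0$. Given $\sigma$ and $Q_j$, the point $\zeta$ is therefore uniform on $Q_j$, and $z$ is known up to time $j$.

Let $W_j=(\operatorname{side}Q_j)^{-1/2}$. Period $j$ contributes at most $nZ_j$ lines $\{\Delta_l=0\}$. Let $\rho_j$ be the distance from $\zeta$ to the nearest one. A square that contains $\zeta$ and has side at most $\kappa\rho_j/2$ is safe for the cells of this period. Hence

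$$W_j\le W_{j-1}+2(\kappa\rho_j)^{-1/2}.$$

These cells end by time $j-H+1$, so the lines are determined by $\sigma$ and $Q_{j-H+1}$. Conditionally on these data,

$$\mathbf P(\rho_j\le r)\le3nZ_jW_{j-H+1}^2\,r,\qquad\text{so}\qquad \mathbb E\rho_j^{-1/2}\le2\sqrt{3nZ_j}\,W_{j-H+1}.$$

The variable $W_{j-H+1}$ depends only on $\zeta$ and $\sigma|_{[0,j-1)}$. It follows that

$$\mathbb EW_j\le\mathbb EW_{j-1}+b\,\mathbb EW_{j-H+1},\qquad b=4\sqrt{3nN/\kappa}.$$

Suppose that $e^{-\lambda/2}+be^{-\lambda(H-1)/2}<1$. The same inequality then holds with some $\lambda'\in(0,\lambda)$, and induction gives $\mathbb EW_j\le e^{\lambda'(j+H)/2}$. Choose $l$ with $v_l\ne0$. The conditional variance of $x_l(j)$ and Jensen's inequality give

$$\mathbb E|x(j)|^2\ge\tfrac1{12}|v_l|^2e^{2aj}\,\mathbb EW_j^{-4}\ge\tfrac1{12}|v_l|^2e^{-2\lambda'H}e^{2(a-\lambda')j}.$$

This contradicts the decay rate, since $a-\lambda'>-\alpha$. Thus $b^2\ge\Lambda/C$, and $\kappa\ge\delta/C$ gives the claim. $\square$

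The network can keep $Z_j$ small by letting the delay grow at unit speed, so that the same instant is read repeatedly. For arbitrary thresholds, it must do this while avoiding narrow modes.

**Proposition 2.4.** *For any thresholds there are $w\in[\frac1{2M},1]$, an integer $1\le R\le C\ln^2(2M)$, a set $S$ of at most $R$ reals, and a nonempty set $\mathcal G$ of modes with $w\le|I_i|<2w$, with the following property. For each integer $1\le q\le1/(3wR)$ there are distinct $i_0,\dots,i_{q-1}\in\mathcal G$ such that every point of $j/q-I_{i_j}$ is within $2/q$ of $S+\mathbb Z$.*

**Proof.** The intervals $I_i$ shorter than $1/(2M)$ have total length at most $\frac12$. Sort the others into dyadic classes by length. Some class $\mathcal G$, with lengths in $[w,2w)$, has total length $b\ge1/(2+2\log_2(2M))$.

Take $R=\lceil\ln(2M)/b\rceil$ independent uniform translates of its union on $\mathbb R/\mathbb Z$. The expected uncovered measure is $(1-b)^R\le w$. Fix a set $S$ of translations that leaves measure at most $w$ uncovered.

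Any $k\ge1$ of the arcs $[j/q,(j+1)/q)$ contain covered measure at least $k/q-w\ge2wRk$. Each set $I_i+S$ has measure at most $2wR$, so at least $k$ of these sets meet the chosen arcs. By Hall's marriage theorem, there are distinct $i_j\in\mathcal G$ such that $I_{i_j}+S$ meets arc $j$. The claim follows because $1/q+2w\le2/q$. $\square$

We apply Proposition 2.3 with $\delta=w/2$ in two ways. A constant mode in $\mathcal G$ has $Z_j\le4/w$, so achieving the rate $\alpha$ requires

$$\Lambda\le C/w^2. \tag{4}$$

Next, extend $i_j$ periodically in $j$ and let $\sigma(t)=i_{\mathsf n(t)}$ for an integer-valued signal $\mathsf n$. Let $O_j$ be the oscillation of $t-\mathsf n(t)/q$ over period $j$. The cells of this period lie in an interval of length $2$. They also lie in $S+\mathbb Z+I$ for some interval $I$ of length $O_j+4/q$. Hence $Z_j\le4R(O_j+4/q)/w$. If $\bar O$ bounds the conditional mean of $O_j$ given the earlier periods, the rate $\alpha$ requires

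$$\Lambda\le CR(\bar O+1/q)/w^2. \tag{5}$$

**Theorem 2.5.** *For the system (2)–(3) and every $\tau_a\ge0$,*

$$M_{\rm det}\gtrsim\min\big\{\Lambda,\sqrt{\Lambda/\min(\tau_a,1)}\big\}.$$

**Proof.** Suppose that $M$ modes suffice. We may assume $M\le\Lambda$, so $R\lesssim1$. Inequality (4) gives $\Lambda\lesssim M^2$, which settles $\tau_a\ge1$. If $3wR>1$, it gives $\Lambda\lesssim1$ and there is nothing to prove.

Otherwise take $q=\lfloor1/(3wR)\rfloor$ and $\mathsf n(t)=\big\lfloor q\tau_a\lfloor t/\tau_a\rfloor\big\rfloor$, or $\mathsf n(t)=\lfloor qt\rfloor$ if $\tau_a=0$. Then $\sigma\in\mathcal S[\tau_a]$ and $O_j\le\tau_a+1/q$. By (5),

$$\Lambda\lesssim(\tau_a+w)/w^2\lesssim\tau_aM^2+M.\qquad\square$$

### 2.3. Controller Design

Fix $\theta\in(0,1]$, with $1/\theta$ an integer, such that $\|e^{As}-I\|\le\frac12$ for $0\le s\le\theta$. For an integer $m\ge4/\theta$, put

$$\delta=1/m,\qquad M=mH,\qquad h_i=(i-1)\delta.$$

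Define the *slots* $J_c=[c\delta,(c+2)\delta]$, $c\in\mathbb Z$, and the index $X(t)=\lfloor mt\rfloor-\sigma(t)$. Then $t-\tau_l(t)\in J_{X(t)}$ for all $l$. Let $V_k$ be the set of values of $X$ in period $k$. Its slots lie in $[k-1-H,k]$. The controller samples $y$ whenever $X$ takes a value for the first time in the current period.

By controllability, there is a smooth matrix function $U$ such that $F(s)=\int_0^se^{A(s-t)}BU(t)\,dt$ satisfies $F(1)=-e^A$. Let $C_0$ bound $|\dot f|$ and $|\ddot f|$ on $[0,1]$ for all functions

$$f(s)=e^{As}p+F(s)\hat p,\qquad|p|,|\hat p|\le1. \tag{6}$$

A *probing signal* is a solution $(d,u_d)$ of (2) on $[0,1]$ with $d(0)=d(1)=0$. It will be chosen below.

Set $u=0$ until time $H+1$. At an integer time $k\ge H+1$, consider the solutions $\tilde x$ of (2) on $[0,k]$ with the applied input. Call $\tilde x$ *consistent* if $y_l(t)\in\tilde x_l(J_{X(t)})$ for all $l$ and all sampling times $t\in[H,k)$. The true solution is consistent.

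Let $\mathcal X_k$ be the closed set of consistent values $\tilde x(k)$; it is bounded, as shown below. Let $\hat x_k$ be its lexicographically least point and $r_k$ the largest norm of its points. The control law is

$$u(k+s)=U(s)\hat x_k+r_ku_d(s),\qquad0\le s<1. \tag{7}$$

It gives, for some $f$ of the form (6),

$$x(k+s)=r_k\big(f(s)+d(s)\big),\qquad\mathcal X_{k+1}\subset e^A(\mathcal X_k-\hat x_k). \tag{8}$$

A sample is accurate when the state varies little over its slot. Precisely, let $k\ge H+1$, and suppose that $c_1,\dots,c_n\in V_k$ have slots in $[s_0,s_0+\theta]$, where $s_0\ge k-1-H$. Suppose also that $\operatorname{osc}_{J_{c_l}}x_l\le\varepsilon$ for each $l$.

If $\tilde x$ is consistent, then $\tilde x_l(s_l)=x_l(s_l')$ for some $s_l,s_l'\in J_{c_l}$. The free motion $\psi=\tilde x-x$ thus has $|\psi_l(s_l)|\le\varepsilon$. The choice of $\theta$ gives $|\psi(s_0)|\le\varepsilon+\frac12|\psi(s_0)|$, so $|\psi(s_0)|\le2\varepsilon$. With (8), we obtain

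$$r_{k+j}\le4\varepsilon\|e^{A(k+j-s_0)}\|\le CH^n2^{nj}e^{a(H+j)}\varepsilon,\qquad j\ge1. \tag{9}$$

Put $\xi_k=e^{\alpha k}r_k$ and $\beta=2^ne^\lambda$. Apply this argument to a single slot of period $H+1$, where $\varepsilon\le\gamma|x(0)|$. It shows that the sets $\mathcal X_k$ are bounded and that

$$\xi_k\le\gamma\beta^k|x(0)|,\qquad k\ge H+1. \tag{10}$$

The probing signal improves the estimate when many slots are read.

**Proposition 2.6.** *Let $1\le N\le m$. There are a number $K\ge\max\{1,N/(CH\ln M)\}$, a random probing signal, and for each realization a family of "good" subsets of $\mathbb Z$, with the following properties.*

*(i) Supersets of good sets, and their shifts by multiples of $m$, are good.*

*(ii) Any fixed set of at least $N$ indices with slots in some interval $[k-1-H,k]$ is good with probability at least $1-M^{-2}$.*

*(iii) If $k\ge2H+2$ and $V_k$ is good, then, whatever the delays,*

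$$\xi_{k+j}\le\varepsilon_0\beta^j\max_{k-1-H\le i<k}\xi_i\quad(j\ge1),\qquad\varepsilon_0=\frac{CH^n\Lambda}{mK}. \tag{11}$$

**Proof.** Let $C_1$ be a large constant. If $N<C_1H\ln M$, take $K=1$ and $d=0$, and call every nonempty set good. By (8), the oscillation on any slot of $V_k$ is at most $2C_0\delta\max_{k-1-H\le i<k}r_i$. So (9) gives (11).

Otherwise put $K=\lfloor N/(C_1H\ln M)\rfloor\le m$. We first build one probe for each component $l$. By controllability, $B$ has a column $b$ for which the $l$th entry $p_l(z)$ of $\operatorname{adj}(zI-A)b$ is a nonzero polynomial. Choose a polynomial $\chi$ with $p_l(\frac d{ds})\chi=s$. Multiply it by a smooth cutoff that equals $1$ near $[0,2\delta]$ and is supported in $(-\delta,3\delta)$. Then

$$d^l=\operatorname{adj}\big(\tfrac d{ds}I-A\big)b\,\chi$$

solves (2) for a smooth input, and its $l$th component has slope $1$ on $J_0$.

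Independently for $c=1,\dots,m-3$, leave $c$ unlabelled with probability $\frac12$. Otherwise give it a uniform label $(l,v)$, with $1\le l\le n$ and $v\in\{C_0i/K:i=-K,\dots,K\}$. Let $d(s)$ be the sum of $v\,d^l(s-c\delta)$ over the labelled indices.

Say that $c$ *realizes* $(l,v)$ if it has this label and $c\pm1,c\pm2$ are unlabelled. Then $\dot d_l=v$ on $J_c$. This event has probability at least $1/(96nK)$, and such events are independent for indices at mutual distance at least $5$.

Call $V$ good if, after a shift by a multiple of $m$, it has a subset $V'$ such that:

- the slots of $V'$ lie in a subinterval of $[0,1]$ of length $\theta$;
- for each $l$ and each $f$ in (6), some $c\in V'$ has $|\dot f_l+\dot d_l|\le4C_0/K$ on $J_c$.

Property (i) is immediate. Property (iii) follows from (8) and (9), with $\varepsilon=8C_0\delta r_i/K$ for some $k-1-H\le i<k$.

For (ii), cut $[k-1-H,k]$ into intervals of length $\theta$. One of them contains the left endpoints of at least $N\theta/(H+1)$ slots. Shift it into $[0,1]$. Discard the at most five indices whose slots protrude from it or which lie outside $\{1,\dots,m-3\}$, and keep every fifth of the rest. For large $C_1$, this leaves a set $V'$ with $|V'|\ge C_1K\ln M/C$, where $C$ does not depend on $C_1$.

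Take $l$ and a point $(p,\hat p)$ of the grid of mesh $1/K$ in $[-1,1]^{2n}$. For $c\in V'$, let $v_c$ be an allowed slope nearest to $-\dot f_l(c\delta)$. The probability that, for some $l$ and some grid point, no $c\in V'$ realizes $(l,v_c)$ is at most

$$n(2K+1)^{2n}\exp\big(-|V'|/(96nK)\big)\le M^{-2},$$

provided $C_1$ is large.

Outside this event, $V$ is good. Indeed, $\dot f$ is linear in $(p,\hat p)$, so passing to the grid changes it by at most $C_0/K$. Rounding the slope costs at most $C_0/K$. Moving within $J_c$ costs at most $2C_0\delta\le2C_0/K$. $\square$

**Theorem 2.7.** *For the system (2)–(3) and every $\tau_a\ge0$,*

$$M_{\rm det}\approx\min\big\{\Lambda,\sqrt{\Lambda/\min(\tau_a,1)}\big\}.$$

*The upper bound is attained by (7) with equally spaced thresholds and a fixed probing signal.*

**Proof.** Put $\bar\tau=\min(\tau_a,1)$. In each period, $\sigma$ is constant on an interval of length at least $\bar\tau/(N_0+2)$. So $V_k$ contains a run of $N=\max\{1,\lceil m\bar\tau/(N_0+2)\rceil\}$ consecutive integers. Up to shifts by multiples of $m$, there are $m$ such runs. Since $mM^{-2}<1$, some realization in Proposition 2.6 makes all of them good. Fix it.

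If $\beta\varepsilon_0\le1$, then (10) and (11) with $j=1$ give $\sup_k\xi_k\le\gamma|x(0)|$. By (8), the rate $\alpha$ is achieved. Now

$$mK\ge\max\{m,\ m^2\bar\tau/(CH\ln M)\}.$$

Take $m=\big\lceil H^{C'}\min\{\Lambda,\sqrt{\Lambda/\bar\tau}\}\big\rceil$. Then $\ln M\le(\lambda+C'+2)H$, so $\beta\varepsilon_0\le1$ for large $C'$. Theorem 2.5 gives the matching lower bound. $\square$

**Remark 2.** The probes are steep and $\gamma$ may be very large. The law (7) serves to show that the lower bound is attained; we make no claim about its robustness to noise or model error.

## 3. Stochastic Switching

### 3.1. System Model

Now let $\sigma$ be a continuous-time Markov chain on $\{1,\dots,M\}$ with generator $\Pi=[\pi_{ij}]$, not necessarily irreducible. As in [1], the states of the chain are the modes themselves, and the designer knows $\Pi$. The delays (3) are non-anticipating and otherwise arbitrary.

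**Definition 3.1.** For $\eta\in[0,\infty]$, $M_{\rm Mar}$ is the least $M$ for which there are thresholds with the following property. For every $\Pi$ with $\max_i|\pi_{ii}|\le\eta$, some controller achieves

$$\mathbb E|x(t)|^2\le\gamma e^{-2\alpha t}\|\varphi\|^2$$

for all initial functions, initial modes and such delays.

### 3.2. Lower Bound Using a Cyclic Chain

**Theorem 3.2.** *For the system (2)–(3) and every $\eta\in[0,\infty]$,*

$$M_{\rm Mar}\gtrsim\min\{\Lambda^{2/3},\Lambda^{1/2}(1+\eta)^{1/4}\}.$$

**Proof.** Suppose that $M$ modes suffice. As before, assume $M\le\Lambda$ and take $w$ and $R\lesssim1$ from Proposition 2.4. If $\eta<2$ or $6wR>1$, use $\Pi=0$ and (4).

Otherwise let $q=\lfloor\min\{\eta,1/(3wR)\}\rfloor\ge2$, and let $\mathsf n$ be a Poisson process of rate $q$. The modes $i_0,\dots,i_{q-1}$ are distinct, so $\sigma(t)=i_{\mathsf n(t)}$ is a Markov chain with exit rates at most $\eta$. The unused modes are made absorbing.

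The oscillation $O_j$ is independent of the earlier periods, and Doob's inequality gives $\mathbb EO_j\le4/\sqrt q$. By (5),

$$\Lambda\lesssim w^{-2}q^{-1/2}\lesssim M^2\eta^{-1/2}+M^{3/2}.\qquad\square$$

### 3.3. Controller Design

We must show that no chain can make $V_k$ much smaller than the cyclic chain does. Write $P(t)=e^{t\Pi}$ and $\nu=\min\{M,1+\eta\}$.

**Proposition 3.3.** *For every generator on $M$ states with exit rates at most $\eta$, every state $o$, all reals $t_1,\dots,t_M$ and $0<\delta\le\frac12$,*

$$\sum_j\int_{[0,1]\cap[t_j-\delta,t_j+\delta]}P_{oj}(t)\,dt\le C\delta\sqrt\nu\,\ln^2(1/\delta), \tag{12}$$

*where $C$ is an absolute constant.*

**Proof.** Let $G(z)=(zI-\Pi)^{-1}$ with $z=1+\mathrm i\omega$. For the states $j$ reachable from $o$, put

$$g_j=G_{oj}(1),\qquad\phi_j=G_{oj}(z)/g_j,\qquad D_o(\omega)=\sum_jg_j|\phi_j|^2.$$

Then $g$ is a probability vector, $|\phi_j|\le1$, and $D_o$ is even and at most $1$. Steps 1–3 prove

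$$\int_{-\Omega}^{\Omega}D_o(\omega)\,d\omega\le C\sqrt\nu\,\ln(2\Omega),\qquad\Omega\ge1. \tag{13}$$

*Step 1: the bound in terms of $\eta$.* Combining $G(z)(zI-\Pi)=I$ with the same identity at $z=1$ gives

$$\mathrm i\omega g_j\phi_j=\sum_{i\ne j}g_i\pi_{ij}(\phi_i-\phi_j)+\mathbf 1_{j=o}(1-\phi_o). \tag{14}$$

Multiply by $2\bar\phi_j$, take real parts and sum over $j$. Using $(g\Pi)_j=g_j-\mathbf 1_{j=o}$, we get

$$\sum_{i\ne j}g_i\pi_{ij}|\phi_i-\phi_j|^2+|1-\phi_o|^2=1-D_o\le1. \tag{15}$$

The weights on the right of (14) add up to $(1+|\pi_{jj}|)g_j$. Cauchy–Schwarz and (15) therefore give $\omega^2D_o\le1+\eta$. Hence $\int_{\mathbb R}D_o\le4\sqrt{1+\eta}$.

*Step 2: loop erasure.* Let $0<\epsilon\le1$ and $\omega\in[1/\epsilon,2/\epsilon]$. Start the chain from the law $g$, and note that $gP(t)\le e^tg$. Let $\Phi_t=\phi_{\sigma(t)}$. The identity

$$G(z)P(\epsilon)=e^{z\epsilon}\Big(G(z)-\int_0^\epsilon e^{-zt}P(t)\,dt\Big)$$

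gives $|\mathbb E\Phi_0\bar\Phi_\epsilon-e^{z\epsilon}D_o|\le e\epsilon$. Also $\mathbb E|\Phi_0|^2=D_o$ and $|e^{z\epsilon}-1|\ge\sin1$. Thus

$$D_o\le C\epsilon+C\,\mathbb E\big[|\Phi_0||\Phi_\epsilon-\Phi_0|\big].$$

Put $\Psi(p)=|p|p$ for $p\in\mathbb C$. From $\Psi(p')-\Psi(p)=|p|(p'-p)+p'(|p'|-|p|)$ and $\big||p'|^2-|p|^2\big|\le|\Psi(p')-\Psi(p)|$, we obtain

$$\tfrac12|p||p'-p|\le|\Psi(p')-\Psi(p)|\le(|p|+|p'|)|p'-p|.$$

Erase the loops of the path $\sigma|_{[0,\epsilon]}$. The remaining path has the same endpoints, visits distinct states, and uses only jumps that occurred. Telescoping $\Psi(\phi_j)$ along it and applying Cauchy–Schwarz gives

$$|\Phi_0||\Phi_\epsilon-\Phi_0|\le4\Big(\sum_{j\text{ visited}}|\phi_j|^2\Big)^{1/2}\Big(\sum_{0<t\le\epsilon}|\Phi_t-\Phi_{t-}|^2\Big)^{1/2}.$$

By (15), the last sum has mean at most $e\epsilon$. Let $b_j$ be the probability of visiting $j$ by time $\epsilon$. Then

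$$D_o(\omega)\le C\epsilon+C\Big(\epsilon\sum_jb_j|\phi_j|^2\Big)^{1/2}. \tag{16}$$

*Step 3: each state contributes a bounded amount.* Put $\ell_j=\int_0^\epsilon P_{jj}(t)\,dt$, and let $T_j$ be the hitting time of $j$. The strong Markov property gives

$$b_j\ell_j\le\int_0^{2\epsilon}(gP(t))_j\,dt\le2e^2\epsilon g_j,\qquad G_{ij}(z)=\mathbb E_i[e^{-zT_j}]\,G_{jj}(z).$$

Hence $g_j\le G_{jj}(1)$ and $|\phi_j|\le|G_{jj}(z)|/G_{jj}(1)$. Moreover,

$$1/G_{jj}(z)=z-\pi_{jj}-\sum_{i\ne j}\pi_{ji}\mathbb E_i[e^{-zT_j}]$$

has real part at least $1/G_{jj}(1)$. It follows that

$$g_j|\phi_j|^2\le|G_{jj}(z)|^2/G_{jj}(1)\le\operatorname{Re}G_{jj}(z).$$

The Fejér kernel $k(\omega)=\sin^2(\omega\epsilon/2)/(\omega\epsilon/2)^2$ exceeds $\frac12$ for $|\omega|\le2/\epsilon$. It satisfies

$$\int_{\mathbb R}k(\omega)\operatorname{Re}G_{jj}(z)\,d\omega=\frac{2\pi}\epsilon\int_0^\epsilon\Big(1-\frac t\epsilon\Big)e^{-t}P_{jj}(t)\,dt\le\frac{2\pi\ell_j}\epsilon.$$

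Together, these bounds give $\int_{1/\epsilon}^{2/\epsilon}b_j|\phi_j|^2d\omega\le8\pi e^2$. Integrating (16) and applying Cauchy–Schwarz yields $\int_{1/\epsilon}^{2/\epsilon}D_o\le C\sqrt M$. Summing over dyadic $\epsilon$, and recalling Step 1, proves (13).

*Step 4: return to the time domain.* The function $f_j(t)=te^{-t}P_{oj}(t)\mathbf 1_{t\ge0}$ has Fourier transform $\hat f_j=\sum_iG_{oi}(z)G_{ij}(z)$. The arithmetic–geometric mean inequality gives

$$\sum_j|\hat f_j(\omega)|\le\tfrac12D_o(\omega)+\tfrac12\sum_ig_iD_i(\omega).$$

Since $f_j\ge0$, another use of the Fejér kernel gives Esseen's bound

$$\int_{t_j-\delta}^{t_j+\delta}f_j\le2\delta\int_{-1/\delta}^{1/\delta}|\hat f_j|.$$

By (13), the part of the left side of (12) with $t\in[\frac12,1]$ is at most $C\delta\sqrt\nu\ln(2/\delta)$, for any $\delta\le1$. Apply this to $2^{-k}\Pi$, $2^kt_j$ and $2^k\delta$. The same bound follows for $t\in[2^{-k-1},2^{-k}]$ whenever $k\ge0$ and $2^k\delta\le1$. The remaining times lie in $[0,\delta]$ and contribute at most $\delta$. Summing over $k$ proves (12). $\square$

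**Theorem 3.4.** *For the system (2)–(3) and every $\eta\in[0,\infty]$,*

$$M_{\rm Mar}\approx\min\{\Lambda^{2/3},\Lambda^{1/2}(1+\eta)^{1/4}\}.$$

*The upper bound is attained by (7) with equally spaced thresholds and a fixed probing signal that depends on $\Pi$.*

**Proof.** Use the setting of Section 2.3. Write the right side of (12) as $\delta\Gamma$, with $\Gamma\ge1$. Put $p=1/(2\beta^2)$, choose a constant integer $L$ with $2^{-L}\le p/2$, and assume $M\ge2/p$.

If $X(t+s)=X(t)$, then $|s-\delta(\sigma(t+s)-\sigma(t))|\le\delta$. Consider a time interval of length $1/L$, conditionally on its past. By (12), the set of pairs $(t,t')$ in it with $X(t)=X(t')$ has expected area at most $2\delta\Gamma/L$. With probability at least $\frac12$, the area is at most twice this bound. In that event, Cauchy–Schwarz shows that $X$ takes at least $N=\lceil m/(4L\Gamma)\rceil$ values. A period contains $L$ such intervals, so

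$$\mathbf P_i(|V_1|<N)\le p/2\quad\text{for every initial mode }i.$$

Apply Proposition 2.6 with this $N$. Averaged over the probing signal,

$$\sum_i\mathbf P_i\big(|V_1|\ge N,\ V_1\text{ not good}\big)\le1/M\le p/2.$$

Fix a realization for which this holds. By shift invariance and the Markov property, each $V_k$ then fails to be good with probability at most $p$, given $\sigma|_{[0,k-1]}$.

For $k'\ge2H+2$, split according to the last $k\in[2H+2,k')$ for which $V_k$ is good. If $k=k'-j$, then (11) applies and the next $j-1$ periods fail. Given $\sigma|_{[0,k]}$, these failures have probability at most $p^{j-1}$. The maximum in (11) is determined by $\sigma|_{[0,k]}$, because the delays are non-anticipating.

There is no such $k$ with probability at most $p^{k'-2H-2}$, and in that case we use (10). Since $\sum_{j\ge1}\beta^{2j}p^{j-1}=2\beta^2$, we obtain

$$\mathbb E\xi_{k'}^2\le2\beta^2(H+1)\varepsilon_0^2\max_{i<k'}\mathbb E\xi_i^2+\gamma|x(0)|^2.$$

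If $4\beta^2(H+1)\varepsilon_0^2\le1$, induction gives $\sup_k\mathbb E\xi_k^2\le\gamma|x(0)|^2$. By (8), the rate $\alpha$ is achieved in mean square.

Finally, $mK\ge m^2/(CH\sqrt\nu\ln^3M)$ and $\nu=\min\{mH,1+\eta\}$. The condition on $\varepsilon_0$ therefore holds for

$$m=\big\lceil H^{C'}\min\{\Lambda^{2/3},\Lambda^{1/2}(1+\eta)^{1/4}\}\big\rceil$$

with $C'$ large. Theorem 3.2 gives the matching lower bound. $\square$

**Remark 3.** A finite reversible discrete-time chain with stationary law $\pi^\infty$ satisfies $\sum_j\sup_kP^k_{oj}\le2e\max\{1,\ln(1/\pi_o^\infty)\}$ [17, Proposition 1.5]. Applying this to $P(2^{-i})$ and letting $i\to\infty$ extends it to continuous time. If $\Pi$ is reversible and all stationary probabilities are at least $M^{-H}$, we may thus take $\Gamma=CH\ln M$ above. For such chains, $M\lesssim\Lambda^{1/2}$ modes suffice whatever the transition rates.

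## 4. Examples

### 4.1. A First-Order Plant

The plant $\dot x=ax+u$ gives an informal picture of the proofs. Timing uncertainty corrupts a reading by about $\delta|ax+u|$. The probing signal tries a different input in each slot. Among $N$ slots, one makes $|ax+u|$ about $N$ times smaller than the current uncertainty. A period therefore reduces the uncertainty by a factor of about $MN$, and this must offset the growth $\Lambda$ incurred while the reading is in transit.

| Switching | Slots $N$ read per period in the worst case | Solution of $MN\approx\Lambda$ |
|---|---|---|
| Fixed $\tau_a>0$, or fixed $\eta<\infty$ | $M$ | $\Lambda^{1/2}$ |
| Markovian, unrestricted rates | $\sqrt M$ | $\Lambda^{2/3}$ |
| Arbitrary | $1$ | $\Lambda$ |

### 4.2. Equal Switching Frequencies

Fix $s\ge0$ and take $\eta=1/\tau_a=\Lambda^s$, so that both models permit the same long-run switching frequency. Since (1) is uniform in these parameters,

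$$\lim_{H\to\infty}\frac{\ln M_{\rm det}}{\lambda H}=\min\Big\{1,\frac12+\frac s2\Big\},\qquad\lim_{H\to\infty}\frac{\ln M_{\rm Mar}}{\lambda H}=\min\Big\{\frac23,\frac12+\frac s4\Big\}.$$

The two models have the same exponent at $s=0$. For every $s>0$, the deterministic model needs exponentially more modes.

## 5. Conclusion

For controllable, unstable, noise-free plants with separately delayed sensors, we have found the number of delay modes that a supervisor needs, up to a polynomial factor in the maximal delay. Equivalently, the number of bits in the mode label is determined to within $O(\log H)$. To leading order, any fixed positive average dwell-time halves this number compared with arbitrary switching. The Markov property alone, with no bound on the rates, removes one third of it for mean-square decay. We have not determined the polynomial factors, or the effect of noise and of bounds on the transient.

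## References

[1] B. Demirel, C. Briat, M. Johansson, Deterministic and stochastic approaches to supervisory control design for networked systems with time-varying communication delays, arXiv:1303.6837, 2013.

[2] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, Proc. IEEE CDC, 1999.

[3] A. Kruszewski, W.-J. Jiang, E. Fridman, J.-P. Richard, A. Toguyeni, A switched system approach to exponential stabilization through communication network, IEEE Trans. Control Syst. Technol. 20 (2012).

[4] R. H. Middleton, D. E. Miller, On the achievable delay margin using LTI control for unstable plants, IEEE Trans. Automat. Control 52 (2007).

[5] T. Qi, J. Zhu, J. Chen, Fundamental limits on uncertain delays: when is a delay system stabilizable by LTI controllers?, IEEE Trans. Automat. Control 62 (2017).

[6] D. E. Miller, D. E. Davison, Stabilization in the presence of an uncertain arbitrarily large delay, IEEE Trans. Automat. Control 50 (2005).

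[7] A. Talitckii, E. S. Tognetti, P. Seiler, M. M. Peet, A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization, arXiv:2610.37354, 2026.

[8] K.-K. Zhang, E. Fridman, P. Wang, Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays, arXiv:2607.24595, 2026.

[9] M. Wakaiki, K. Okano, J. P. Hespanha, Stabilization of systems with asynchronous sensors and controllers, arXiv:1601.07888, 2016.

[10] K. Okano, M. Wakaiki, J. P. Hespanha, Real-time control under clock offsets between sensors and controllers, Proc. HSCC, 2015.

[11] M. J. Khojasteh, P. Tallapragada, J. Cortés, M. Franceschetti, The value of timing information in event-triggered control, arXiv:1609.09594, 2016.

[12] G. O. Berger, R. M. Jungers, Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal, arXiv:2009.04715, 2020.

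[13] F. C. Schweppe, Recursive state estimation: unknown but bounded errors and system inputs, IEEE Trans. Automat. Control 13 (1968).

[14] R. W. Brockett, D. Liberzon, Quantized feedback stabilization of linear systems, IEEE Trans. Automat. Control 45 (2000).

[15] G. N. Nair, F. Fagnani, S. Zampieri, R. J. Evans, Feedback control under data rate constraints: an overview, Proc. IEEE 95 (2007).

[16] D. Aldous, L. Shepp, The least variable phase type distribution is Erlang, Stochastic Models 3 (1987).

[17] J. Norris, Y. Peres, A. Zhai, Surprise probabilities in Markov chains, arXiv:1408.0822, 2014.
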